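# Multi-Source Regression without Overlap: Models of Interaction Order $r$ Extrapolate from Sources with Convex $r$-Dimensional Shadows

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression from several sources to a target that may be disjoint from all of them. The predictors are piecewise polynomials of fixed degree on $\mathbb R^d$, cut by $w$ unknown hyperplanes, in which each term involves at most $r<d$ of the hyperplanes. Examples include ensembles of oblique trees, adaptive regression splines, maxout layers, and sums of deep ReLU networks with low-rank first layers. Directions and coefficients are unrestricted.

Suppose that the weighted source density is bounded below near a compact set whose $r$-dimensional projections are all convex. Suppose also that the target lies inside the convex hull of this set, away from its boundary, and has bounded $r$-dimensional marginal densities. We prove that the disagreement of any two predictors on the target is at most a polynomial in $w$ times their disagreement on the sources. The exponent depends only on $r$, the degree and the loss. At the price of this factor, the hypothesis-discrepancy term drops out of the multi-source adaptation bound. We also show that convexity of the projections is necessary for thin sources, and that polynomial growth in $w$ cannot be avoided.

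## 1 Introduction

A regression model is often applied to inputs unlike those it was trained on. For instance, one laboratory measures blends of three ingredients, another measures blends of three others, and predictions are wanted for blends of all the ingredients. Here no source resembles the target, and neither does any mixture of the sources. The sources may nevertheless determine the answer jointly.

Classical bounds add a distance between distributions to the source risk [2, 15]. For regression from several sources, Richard et al. [17] use the hypothesis-discrepancy between the target and a weighted source. Their Figure 2 points out that linear regression can transfer between domains which a classifier separates perfectly. Their synthetic experiment suggests a nonlinear counterpart: it uses Friedman's function [9], which has only pairwise interactions, with sources near corners of a cube and a shifted target. Their bound does not say where the sources must lie for such a model to extrapolate.

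Answers are known for low-degree polynomials [13] and for certain additive models with known coordinates [7]. Models that learn their own directions and thresholds are harder. Their terms can nearly cancel at arbitrarily many scales, and can isolate arbitrarily thin regions.

This work makes two contributions. The first is a transfer inequality for all piecewise polynomial models of interaction order $r<d$. It applies when the sources are thick around a set with convex $r$-dimensional projections, and the target lies inside the convex hull with bounded $r$-dimensional marginals. For fixed order and degree, the cost is polynomial in the model size, the dimension and the parameters describing the domains. In particular, polynomially many sources on the $r$-faces of a regular simplex control a target at its center at polynomial cost, although none of them does so alone.

The second contribution is a converse. If a single $r$-dimensional projection is not convex, sufficiently thin sources give no transfer to the hull. Convexity of these projections is therefore the exact geometric condition.

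## 2 Multi-Source Domain Adaptation with Convex Shadows

**Setting.** There are $K$ sources with densities $p_k$ on $\mathbb R^d$ and labelling functions $f_k$. The target has law $p_t$ and labelling function $f_t$. For weights $\alpha$ in the probability simplex, let $p_\alpha=\sum_k\alpha_kp_k$. We use the losses
$$L(y,y')=\min(|y-y'|,M)^q,\qquad 1\le q<\infty,\quad 0<M\le\infty .$$
Write $\epsilon_k(h,h')=\mathbb E_{p_k}L(h,h')$, and define $\epsilon_\alpha$ and $\epsilon_t$ likewise. The closed Euclidean ball is $B(x,t)$, and $B_t=B(0,t)$. A *flat* is an affine subspace.

**Objective.** The bound of [17] contains the term
$$HDisc(p_t,p_\alpha;h)=\sup_{h'\in\mathcal H}|\epsilon_t(h,h')-\epsilon_\alpha(h,h')| .$$
If $h'-h$ can be any multiple of the indicator of a half-space, this term is positive whenever $p_t\ne p_\alpha$. More source data do not reduce it. We look instead for a factor $\lambda$ such that
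$$\epsilon_t(h,h')\le\lambda\,\epsilon_\alpha(h,h')\qquad\text{for all }h'\in\mathcal H. \tag{1}$$

### 2.1 Interaction order

**Definition 1.** The class $\mathcal M(w,r,g)$ consists of the functions
$$F(x)=\sum_{J\subset\{1,\dots,w\},\ |J|\le r}m_J(x)\prod_{j\in J}\theta_j(x),\qquad \theta_j=\mathbf 1\{\ell_j>0\}, \tag{2}$$
where the $\ell_j$ are arbitrary nonconstant affine functions and the $m_J$ are arbitrary polynomials of degree at most $g$. We call $r$ the *order*.

We ignore values on finitely many hyperplanes. The difference of two members of $\mathcal M(w,r,g)$ lies in $\mathcal M(2w,r,g)$.

**Proposition 1.** *Linear combinations of $T$ functions of each kind below belong to the indicated class.*

1. *Trees of depth $r$ with oblique splits and leaves of degree $g$: $\mathcal M(T2^r,r,g)$.*
2. *Products of at most $r$ hinges $\max(\ell,0)$, as in [9] but in arbitrary directions: $\mathcal M(Tr,r,r)$.*
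3. *Maxout units [10] with $r+1$ affine arguments: $\mathcal M(T(r+1)^2,r,1)$.*
4. *ReLU networks with $b$ hidden layers of $m$ units and a first weight matrix of rank at most $r$: $\mathcal M(Tbm(m+1)^{rb},r,1)$.*

*Proof.* See Appendix A. □

### 2.2 Multi-source adaptation bound

**Definition 2.** A compact set $\Sigma\subset\mathbb R^d$ has *convex $r$-shadows* if its orthogonal projection on every $r$-dimensional subspace is convex. Equivalently, every flat of codimension at most $r$ that meets $\operatorname{conv}\Sigma$ also meets $\Sigma$.

Connected sets have convex $1$-shadows. The boundary of a convex body has convex $r$-shadows for every $r<d$. The union of the $r$-faces of a polytope has convex $r$-shadows, because a vertex of the intersection of the polytope with a flat of codimension $r$ lies in such a face.

Fix $0<\sigma\le R$. We make three assumptions.

- **(A1)** The set $\Sigma\subset B_R$ has convex $r$-shadows.
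- **(A2)** On $\Sigma+B_\sigma$, the density $p_\alpha$ is at least $1/(\beta\operatorname{vol}B_\sigma)$.
- **(A3)** The target is supported on $\{x:B(x,\sigma)\subset\operatorname{conv}\Sigma\}$. Its marginal on every $r$-dimensional subspace has density at most $\kappa/R^r$.

Let $N$ be the smallest size of a $t_0$-net of $\Sigma$ with points in $\Sigma$, where $t_0=\sigma/(8d)^{r+2}$. If $\Sigma$ lies in $K$ flats of dimension $r$, then $N\le K(3R/t_0)^r$.

**Theorem 1.** *Let $1\le r<d$ and assume (A1)–(A3). There is a constant $C$, depending only on $r$ and $g$, such that with $\Gamma=(wdNR/\sigma)^C$,*
$$p_t\big(|F|>\Gamma\tau\big)\le\beta\kappa\Gamma\;p_\alpha\big(|F|>\tau\big) \tag{3}$$
*for every $F\in\mathcal M(w,r,g)$ and every $\tau>0$.*

*Proof.* We outline the argument here and prove it in full in Appendices B–D.

A term of order $s$ in (2) is attached to a flat of codimension $s$, the intersection of its hyperplanes. If this flat misses the hull, the term has lower order on the hull. Otherwise it passes through a source, by (A1).

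We cut that source with a random $s$-dimensional section, on which the hyperplanes form polytopal cells. An inclusion–exclusion formula continues each cell to a function on $\mathbb R^d$. Subtracting these continuations, multiplied by the polynomial pieces of $F$, removes the terms of order $s$.

Cells may be arbitrarily small. The key estimate is that the continuation of a cell is confined to a tube whose cross-section is only polynomially larger than the cell. If $F$ is small near the cell, its contribution is small throughout the tube. The other cells have small total volume, so their tubes have small target mass. Repeating this for $s=r,\dots,1$ leaves a single polynomial. □

**Theorem 2.** *Under the assumptions of Theorem 1, let $h$ be any predictor such that $h-h'\in\mathcal M(w,r,g)$ for all $h'\in\mathcal H$. Then (1) holds with $\lambda=\beta\kappa\Gamma^{q+1}$, and*
$$\epsilon_t(h,f_t)\le4^{q-1}\lambda\sum_k\alpha_k\epsilon_k(h,f_k)+\inf_{h_0\in\mathcal H}\Big[2^{q-1}\epsilon_t(h_0,f_t)+4^{q-1}\lambda\sum_k\alpha_k\epsilon_k(h_0,f_k)\Big]. \tag{4}$$

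*Proof.* With $F=h-h'$, inequality (3) gives
$$\epsilon_t(h,h')=\int_0^Mq\tau^{q-1}p_t(|F|>\tau)\,d\tau\le\beta\kappa\Gamma^{q+1}\int_0^{M/\Gamma}q\tau^{q-1}p_\alpha(|F|>\tau)\,d\tau .$$
This proves (1). Apply $L(a,c)\le2^{q-1}(L(a,b)+L(b,c))$ on the target, then (1) with $h'=h_0$, then the same loss inequality on each source. □

The first term of (4) is the weighted source risk. The second plays the role of the ideal joint error. It vanishes when the domains share a labelling function in $\mathcal H$, and otherwise its source part is amplified by $\lambda$. No distance between distributions appears. As with the hypothesis-discrepancy, only differences from $h$ matter. Thus $\mathcal H$ may consist of an arbitrary fixed predictor plus corrections of order $r$.

## 3 Learning from the Weighted Sources

### 3.1 Choice of the weights

Suppose that $\Sigma=\bigcup_k\Sigma_k$ and that $p_k\ge1/(\beta_k\operatorname{vol}B_\sigma)$ on $\Sigma_k+B_\sigma$. The weights $\alpha_k=\beta_k/\sum_j\beta_j$ give (A2) with $\beta=\sum_k\beta_k$. They serve all targets satisfying (A3) at once. A source is useful here because it fills a gap in some shadow, even if it is far from the target.

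### 3.2 Least squares

**Corollary 1.** *Let $1\le r<d$ and assume (A1)–(A3). Draw $n\ge2$ independent examples with $X\sim p_\alpha$, $|Y|\le1$ and $\mathbb E[Y\mid X]=f(X)$. Suppose that $f\in\mathcal M(w,r,g)$ and that $|f|\le1$ on the target. Let $\tilde h$ be a least squares fit in $\mathcal M(w,r,g)$, and let $\hat h$ be its truncation to $[-2,2]$. Then, for a constant $C'=C'(r,g)$,*
$$\mathbb E\int(\hat h-f)^2\,dp_t\le\beta\kappa\,(wdNR/\sigma)^{C'}\,\frac{\log n}{n}.$$

*Proof.* On $m$ points the hyperplanes produce at most $(m+1)^{w(d+1)}$ sign patterns. For each pattern, the values of (2) form a linear space of dimension at most $(w+1)^r(d+1)^g$. Hence a minimizer exists, and by Sauer's lemma the VC dimension $v$ of the subgraphs is polynomial in $wd$.

For bounded labels and a class containing the regression function, truncated least squares has expected squared error $O(v\log n/n)$ under the training law [11, Theorem 11.5]. Wherever $|f|\le1$, we have
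$$\min(|\tilde h-f|,1)\le|\hat h-f|\le3\min(|\tilde h-f|,1).$$
Apply (1) with $q=2$, $M=1$ and $2w$ hyperplanes. □

## 4 Related works

**Relation with other measures.** The distances in [2, 15, 17] enter their bounds additively. The best factor in (1), taken over all $h$, is the restricted error ratio of Dong and Ma [7] when the loss is quadratic. It is also related to the transfer exponents of [12]. The passage from (1) to (4) is standard and appears in [7]. The contribution here is the bound on $\lambda$.

**Extrapolation of nonlinear models.** Dong and Ma bound the ratio for sums of arbitrary functions of known coordinates, under discrete or pairwise Gaussian laws, and for two known Gaussian blocks. They also show that networks of unbounded width cannot be guaranteed to extrapolate. Kalavasis, Zadik and Zampetakis [13] obtain transfer inequalities for low-degree polynomials, the case $r=0$ of (2), from anti-concentration. Theorem 1 restricts the pieces to polynomials, but allows unknown directions, unknown thresholds and overlapping interactions of any order below $d$. Chandrasekaran et al. [6] address a different question: their algorithms for networks certify transfer, and may reject when there is a shift.

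**Geometric tools.** The filtration by the number of Heaviside factors is due to Varchenko and Gelfand [19]. Our continuation of a cell is a virtual polytope [3, 16]. Lemma 3 is a known consequence of the Lawrence–Varchenko decomposition [14, 18], and we include its proof. Keeping finitely many quantities nondegenerate under one random projection is a device used for sliced Wasserstein distances [5, 8]. Sets with convex projections were studied in topology [1]. We combine these ideas to compare a cell with its continuation uniformly over all arrangements, however degenerate.

## 5 An Example and the Limits of the Bound

### 5.1 Sources on the faces of a simplex

Take a regular simplex centered at the origin, with circumradius $R$ and hence inradius $R/d$. Let $\Sigma_1,\dots,\Sigma_K$ be its $r$-faces, so that $K=\binom{d+1}{r+1}$. Put $\sigma=R/(4d)$. Let $p_k$ be uniform on $\Sigma_k+B_\sigma$, let the weights be equal, and let $p_t$ be uniform on $B_{R/(2d)}$.

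A hyperplane separates each source from the target. So for each source there is a single hinge that vanishes on it and is positive on the target.

Together, however, the sources suffice. The set $\Sigma_k+B_\sigma$ lies in the product of an $r$-dimensional ball of radius $2R$ and a $(d-r)$-dimensional ball of radius $\sigma$. By (5) below, (A1)–(A3) hold with
$$\beta=K(16d^{3/2})^r,\qquad\kappa=(2d^{3/2})^r .$$
Thus (1) holds with $\lambda=(wd)^{C''}$, where $C''$ depends only on $r$, $g$ and $q$.

### 5.2 Necessity of the assumptions

Say that a class *transfers with factor $\lambda$* if $\epsilon_t(F,0)\le\lambda\epsilon_\alpha(F,0)$ for all its members.

**Theorem 3.**

**(a)** *Let $\Sigma$ be compact, with full-dimensional convex hull and a nonconvex $r$-shadow. For all sufficiently small $\sigma$, there is a target satisfying (A3) to which $\mathcal M(2r,r,0)$ transfers with no finite factor from any sources supported on $\Sigma+B_\sigma$.*

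**(b)** *If the $r$-dimensional marginal densities of $p_\alpha$ are at most $b$ and $\mathcal M(2r,r,0)$ transfers with factor $\lambda$, then those of $p_t$ exist and are at most $\lambda b$.*

**(c)** *Fix compactly supported $p_\alpha$ and $p_t$ with $\operatorname{supp}p_t\not\subset\operatorname{supp}p_\alpha$. As $w\to\infty$, any transfer factor for $\mathcal M(w,1,g)$ is at least $w^{q(g+1)-o(1)}$. For sums of $w$ sinusoids it is at least $\exp(cw^{1/d})$, for some $c>0$.*

*Proof.* See Appendix E. □

The last statement shows that arbitrary smooth ridge functions cannot replace the polynomial pieces in Theorem 1.

## 6 Conclusion

For piecewise polynomial models of order $r<d$, extrapolation from arbitrarily thin neighborhoods of a set to its convex hull is decided by the convexity of its $r$-dimensional shadows. When they are convex, the cost for interior targets with bounded marginals is polynomial in the number of hyperplanes, with no norm or separation condition on the model.

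Three limitations remain. The exponent obtained is large, and we do not determine the best one. Corollary 1 makes no computational claim. Unrestricted deep networks can have order $d$, and then build bumps that vanish on all the sources.

## A Proof of Proposition 1

A leaf of a tree of depth $r$ is an intersection of at most $r$ half-spaces. A hinge equals $\ell\,\mathbf 1\{\ell>0\}$. A maxout unit with distinct arguments equals $\sum_i\ell_i\prod_{j\ne i}\mathbf 1\{\ell_i>\ell_j\}$ off finitely many hyperplanes. This gives the first three claims.

A network as in the fourth claim is a function on $\mathbb R^r$ composed with a linear map. Each layer cuts each existing linear region by at most $m$ hyperplanes, into at most $(m+1)^r$ parts. The network is therefore affine on the cells of an arrangement of at most $bm(m+1)^{rb}$ hyperplanes. So it is a sum of products of the $\theta_j$ with affine coefficients.

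For any $r+1$ hyperplanes in $\mathbb R^r$, some pattern of strict signs does not occur. Expanding the indicator of that pattern expresses the product of the $r+1$ factors through shorter products. Repeat until the order is at most $r$. □

## B Three lemmas

Let $V_m$ be the volume of the unit ball of $\mathbb R^m$. Since $V_m/V_{m-1}=\int_{-1}^1(1-u^2)^{(m-1)/2}du$,
$$m^{-1/2}\le V_m/V_{m-1}\le2. \tag{5}$$
Hence the uniform law on a ball of radius $t$, in dimension at most $d$, has $j$-dimensional marginal densities at most $(\sqrt d/t)^j$.

For a real affine function $G$, put $\|G\|=|G(0)|+|\nabla G|$. This is the maximum of $|G|$ on the unit ball.

**Lemma 1.** *Let $\omega$ be a random point of the unit ball whose one-dimensional marginal densities are at most $b$, with $b\ge1$. Then $\Pr(|G(\omega)|<u\|G\|)\le8bu$ for every affine $G$ and every $u>0$.*

*Proof.* We may assume $u\le1/8$. If $|G(0)|\ge3|\nabla G|$, then $|G|\ge\|G\|/2$ on the ball and the event is empty. Otherwise $\|G\|<4|\nabla G|$, and the event confines a marginal to an interval of length at most $8u$. □

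**Lemma 2.** *Let $U\subset\mathbb R^d$ be a centrally symmetric convex body. Let $m$ be a polynomial of degree at most $g$ with $|m|\le\tau$ on at least half of $U$. Then $|m|\le(16da)^g\tau$ on the dilate of $U$ about its center by any factor $a\ge1$.*

*Proof.* The Brudnyi–Ganzburg inequality [4] states that
$$\sup_U|m|\le(4d\operatorname{vol}U/\operatorname{vol}E)^g\sup_E|m|$$
for measurable $E\subset U$ of positive volume. So $|m|\le(8d)^g\tau$ on $U$. On each line through the center, Chebyshev's bound for polynomials outside an interval costs a further factor of at most $(2a)^g$. □

**Lemma 3.** *Let $P\subset\mathbb R^s$ be a simple polytope with facet inequalities $\varphi_j(z)=v_j\cdot z+c_j\ge0$. Identify each nonempty face with the set $I$ of facets containing it, so that $P$ itself corresponds to $\emptyset$. Change the constants $c_j$ arbitrarily to get functions $\varphi_j'$. For each vertex $J$, let $z_J'$ be the common zero of $(\varphi'_j)_{j\in J}$. If $z$ is outside the convex hull of the points $z'_J$, then*
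$$\sum_{\text{faces }I}(-1)^{|I|}\prod_{j\in I}\mathbf 1\{\varphi_j'(z)<0\}=0 .$$

*Proof.* Choose a vector $\psi$ with $\psi\cdot z<\psi\cdot z_J'$ for all vertices $J$. At each vertex write $\psi=\sum_{j\in J}\psi_{J,j}v_j$. After a small perturbation of $\psi$, all these coefficients are nonzero. Let $J^-$ be the set of indices with negative coefficients.

The minimum of $\psi$ on a face $I$ is attained at the vertex $J$ exactly when $J^-\subset I\subset J$. Grouping the faces by this vertex turns the sum into
$$\sum_J(-1)^{|J^-|}\prod_{j\in J^-}\mathbf 1\{\varphi_j'(z)<0\}\prod_{j\in J\setminus J^-}\mathbf 1\{\varphi_j'(z)\ge0\}.$$
A nonzero term would give $\psi\cdot(z-z'_J)=\sum_{j\in J}\psi_{J,j}\varphi_j'(z)\ge0$, contrary to the choice of $\psi$. □

## C Lowering the order

A *cylinder* is the preimage of a Borel set $S$ under an orthogonal projection of rank $r$. Its *width* is the $r$-dimensional volume of $S$. Hyperplanes are cylinders of width zero. We say that the hyperplanes of $F$ are in *general position* if any $r+1$ or fewer of their normals are linearly independent.

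**Proposition 2.** *Let $1\le s\le r<d$ and $0<t\le1$, and let $D\subset B_1$ be compact and convex. Let $F\in\mathcal M(w,s,g)$ have hyperplanes in general position. Suppose that every flat of codimension $s$ meeting $D$ contains a point $x_0\in B_1$ such that $|F|>\tau$ on at most a fraction $\varepsilon$ of $B(x_0,t)$.*

*Then there is $F'\in\mathcal M(w,s-1,g)$, with the same hyperplanes, such that $|F-F'|\le\Gamma_*\tau$ on $D$ outside finitely many cylinders of total width at most $\Gamma_*\varepsilon$. Here $\Gamma_*=(wd/t)^{C(r,g)}$.*

*Proof.* Call a quantity *polynomial* if it is at most a power of $wd/t$ whose exponent depends only on $r$ and $g$.

**Step 1: groups of flats.** For $|J|=s$, let $X_J=\{x:\ell_j(x)=0\text{ for all }j\in J\}$. For a flat $X$, let $n_X(x)$ be $x$ minus its orthogonal projection on $X$. This map is affine, and its linear part $\Pi_X$ is the projector on the normal space. Use the metric
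$$\delta(X,X')=\max_{B_1}|n_X-n_{X'}|.$$
Then $\|\Pi_X-\Pi_{X'}\|\le\delta(X,X')$, and $|n_X-n_{X'}|\le2\delta(X,X')$ on $B_2$.

Put $\delta_0=t/(16d)$ and $\delta_1=\delta_0/w^s$. Join two of the flats $X_J$ when their distance is less than $\delta_1$, and call the connected components *groups*. Each group has diameter at most $\delta_0$. Different groups are at distance at least $\delta_1$.

In Steps 1–5, fix a group containing a flat $X$ that meets $D$. Take $x_0\in X$ as in the hypothesis. Let $Y=X-x_0$, and write points as $x_0+y+z$ with $y\in Y$ and $z\in Y^\perp\cong\mathbb R^s$.

Let $X_J$ be in the group. Then $|\Pi_{X_J}z|\ge|z|/2$ on $Y^\perp$, so $X_J$ is the graph of an affine map $y\mapsto z_J(y)$. For $|y|\le1$ we have $|n_{X_J}(x_0+y)|\le2\delta_0$, and therefore
$$|z_J(y)|\le4\delta_0=t/(4d). \tag{6}$$

Let $X_I$ be outside the group, and put
$$e=\max_{|y|\le1}\big|n_{X_I}(x_0+y+z_J(y))\big|.$$
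The linear part of this affine map has norm at most $e$. Hence $|\Pi_{X_I}v|\le e|v|$ for every vector $v$ parallel to $X_J$. Since the two projectors have equal rank,
$$\|\Pi_{X_I}-\Pi_{X_J}\|=\|\Pi_{X_I}(\mathrm{Id}-\Pi_{X_J})\|\le e.$$
At the point $x_0+z_J(0)\in B_2$, the maps $n_{X_I}$ and $n_{X_J}$ differ by at most $e$. Thus $\delta(X_I,X_J)\le4e$, and
$$e\ge\delta_1/4. \tag{7}$$

**Step 2: a generic section and grid.** Draw $y_0$ uniformly from the ball of radius $t(1-1/d)$ in $Y$. For each of the at most $w^{2s}$ pairs $(I,J)$ above, apply Lemma 1 to a scalar component of the affine map that attains $e$. By (7), there is $\eta\le t/(8d\sqrt s)$, with $1/\eta$ polynomial, such that the following holds with probability at least $3/4$.

**(i)** For every $X_J$ in the group, the point $x_0+y_0+z_J(y_0)$ is at distance more than $2\eta\sqrt s$ from every $X_I$ outside the group.

Independently, draw $\zeta_0$ uniformly from $[0,\eta]^s$ and $\gamma_0$ uniformly from $[\eta,2\eta]$. Let $\omega_0=(y_0,\zeta_0,\gamma_0)$. This point lies in the unit ball. It has $s+2$ independent blocks, so its one-dimensional marginal densities are polynomial.

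For any parameter $\omega=(y,\zeta,\gamma)$, consider two kinds of affine functions of $z$:

- the *model functions* $\ell_j(x_0+y+z)$;
- the *walls* $z_i-\zeta_i-n\gamma$, for $1\le i\le s$ and integers $|n|\le1/\eta$.

Each has the form $\varphi_j(z;\omega)=v_j\cdot z+c_j(\omega)$, with $v_j$ fixed and $c_j$ affine. For any set $J$ of $s$ of these functions with independent $v_j$, the common zero $z_J(\omega)$ is affine in $\omega$. So is
$$G_{J,j}(\omega)=\varphi_j(z_J(\omega);\omega).$$

For $j\notin J$, this function is not identically zero. Otherwise the $s+1$ functions indexed by $J\cup\{j\}$ would be linearly dependent as functions of $(z,\omega)$. The set $J$ has at most one wall in each direction, so the $(\zeta,\gamma)$-parts of the walls in $J\cup\{j\}$ are independent. The dependence would therefore involve only model functions, which general position excludes.

There are polynomially many pairs $(J,j)$. Lemma 1 gives a polynomial $\Lambda\ge1$ such that the following holds with probability at least $3/4$.

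**(ii)** $|G_{J,j}(\omega_0)|\ge\|G_{J,j}\|/\Lambda>0$ whenever $j\notin J$.

Put $\varrho=\min\{1/(2\Lambda),\,t/(2d)\}$. Let $b(y)$ be the $s$-dimensional volume of
$$\{z:|z|\le t/(2d),\ |F(x_0+y+z)|>\tau\},$$
and let $\bar b$ be its average over $|y-y_0|\le\varrho$. All the points involved lie in $B(x_0,t)$. By Fubini's theorem and (5),
$$\mathbb E\,\bar b\le\frac{\varepsilon V_dt^d}{V_{d-s}\,(t(1-1/d))^{d-s}}\le2^{s+2}\varepsilon .$$
So the following also holds with probability at least $3/4$.

**(iii)** $\bar b\le2^{s+4}\varepsilon$.

Fix $\omega_0$ satisfying (i), (ii) and (iii).

**Step 3: continuation of the cells.** At $\omega_0$, the walls form a grid of cubes of diameter at most $2\eta\sqrt s$. Select the cubes that contain a point $z_J(y_0)$ with $X_J$ in the group. By (6), they lie in $\{|z|\le t/(2d)\}$. By (i), they meet no flat outside the group in the section $y=y_0$.

The model functions cut the selected cubes into polynomially many cells. By (ii), no vertex lies on more than $s$ hyperplanes, so every cell is a simple polytope.

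For a cell $P$, let $e_j\in\{\pm1\}$ be the sign of $\ell_j$ in its interior. Let $m_P$ be the polynomial on $\mathbb R^d$ obtained by inserting these signs in (2). Define on $\mathbb R^d$
$$E_P(x)=\sum_{\substack{\text{faces }I\text{ of }P\\ I\text{ contains no wall}}}(-1)^{|I|}\prod_{j\in I}\mathbf 1\{e_j\ell_j(x)<0\}.$$
Its absolute value is polynomial.

Off the hyperplanes, $-\mathbf 1\{e_j\ell_j<0\}$ equals $e_j\theta_j$ plus a constant. Hence $\sum_Pm_PE_P$ has an expansion of the form (2) of order $s$. We compute its coefficient of $\prod_{j\in J}\theta_j$ for $|J|=s$.

If $X_J$ is outside the group, no cell has $J$ as a vertex, and the coefficient is zero. If $X_J$ is in the group, exactly $2^s$ cells have this vertex. They realize all signs on $J$ and agree in all other signs. The coefficient is therefore
$$\sum_{e\in\{\pm1\}^J}\Big(\prod_{j\in J}e_j\Big)m_{P(e)}=m_J, \tag{8}$$
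because this mixed difference cancels every term of (2) whose index set does not contain $J$.

**Step 4: the support of a continuation.** Fix a cell $P$. In this step, $j$ ranges over the model functions and the $2s$ walls of its cube, all oriented to be nonnegative on $P$. Let $\nu$ be a polynomial bound on the number of vertices of any cell. Put
$$\mu_j=\max_P\varphi_j(\cdot\,;\omega_0)>0,\qquad Z_P=\{z:|v_j\cdot z|\le\mu_j\text{ for all }j\}.$$
Let $z_P(y)$ be the average of $z_J(y,\zeta_0,\gamma_0)$ over the vertices $J$ of $P$. It is affine in $y$.

If $|\omega-\omega_0|\le\varrho$, then (ii) gives $G_{J,j}(\omega)\ge G_{J,j}(\omega_0)/2\ge0$ at every vertex $J$. Hence
$$\varphi_j\big(z_P(y);y,\zeta_0,\gamma_0\big)\ge\mu_j/(2\nu)\qquad\text{for }|y-y_0|\le\varrho .$$
Every $\varphi_j$ is therefore positive on the centrally symmetric convex body
$$U_P=\{x_0+y+z:\ |y-y_0|\le\varrho,\ \ z-z_P(y)\in Z_P/(4\nu)\}.$$
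So $F=m_P$ on $U_P$. Moreover, these bodies are pairwise disjoint and lie over the selected cubes.

Now let $x=x_0+y+z\in B_1$ with $E_P(x)\ne0$. Then $|y|,|z|\le2$. Let the cube of $P$ have lower walls of indices $n_1,\dots,n_s$, and set
$$\omega'=(y,\zeta',8)\ \text{ with }\ \zeta_i'=-4-8n_i,\qquad\omega''=(y,\zeta_0,\gamma_0).$$
Both parameters have norm at most a polynomial $\Omega\ge1$. By (ii), for every vertex $J$ of $P$,
$$|G_{J,j}(\omega')|,\ |G_{J,j}(\omega'')|\le\Omega\Lambda\mu_j. \tag{9}$$

At $\omega'$, the oriented walls of the cube are $4\pm z_i$, and they are at least $2$ at our point. The faces involving walls thus contribute nothing to the sum in Lemma 3, and that sum equals $E_P(x)$. It follows that $z$ lies in the convex hull of the points $z_J(\omega')$. By (9),
$$|\varphi_j(z;\omega')|\le\Omega\Lambda\mu_j\qquad\text{for all }j .$$

For a model function, $\varphi_j(z;\omega'')=\varphi_j(z;\omega')$. For a wall, $|\varphi_j(z;\omega'')|\le3\le2\varphi_j(z;\omega')$. In both cases $|\varphi_j(z;\omega'')|\le2\Omega\Lambda\mu_j$. Averaging (9) over the vertices gives $|\varphi_j(z_P(y);\omega'')|\le\Omega\Lambda\mu_j$. Subtracting, we find that $x$ belongs to the tube
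$$T_P=\{x_0+y+z:\ z-z_P(y)\in3\Omega\Lambda Z_P\}.$$

This tube is the sum of a flat of codimension $s$ and the set $3\Omega\Lambda Z_P$. Orthogonal projection does not increase volume. So $T_P\cap B_1$ lies in a cylinder of width at most $2^{r-s}(3\Omega\Lambda)^s\operatorname{vol}_sZ_P$.

**Step 5: good and bad cells.** Call $P$ *good* if $|F|\le\tau$ on at least half of $U_P$, and *bad* otherwise.

The set $T_P\cap B_1$ lies in the dilate of $U_P$ about its center by the polynomial factor $\max(3/\varrho,12\nu\Omega\Lambda)$. For a good cell, Lemma 2 therefore bounds $|m_PE_P|$ on $B_1$ by a polynomial times $\tau$.

For the bad cells, disjointness of the bodies $U_P$ and (iii) give
$$\sum_{P\text{ bad}}\frac{\operatorname{vol}_sZ_P}{2(4\nu)^s}\le\bar b\le2^{s+4}\varepsilon .$$
So their cylinders have total width at most a polynomial times $\varepsilon$. Outside these cylinders, $|\sum_Pm_PE_P|$ is at most a polynomial times $\tau$ on $B_1$.

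**Step 6: conclusion.** Subtract from $F$ the sums $\sum_Pm_PE_P$ of all the groups that contain a flat meeting $D$. There are at most $w^s$ such groups. By (8), every remaining term of order $s$ has $X_J\cap D=\emptyset$.

For such a term, the compact convex set $\{(\ell_j(x))_{j\in J}:x\in D\}$ misses the origin. By separation, it misses an entire open orthant. The indicator of that sign pattern vanishes on $D$. Expanding it expresses $\prod_{j\in J}\theta_j$ through shorter products on $D$, off the hyperplanes.

These substitutions produce $F'$. Add the hyperplanes to the exceptional cylinders, and sum the bounds of Step 5 over the groups. □

## D Proof of Theorem 1

Rescale so that $R=1/2$. In this appendix, *polynomial* means at most a power of $wdNR/\sigma$ whose exponent depends only on $r$ and $g$.

**General position.** Since $r<d$, arbitrarily small perturbations put the hyperplanes in general position. At each point off the original hyperplanes, the perturbed functions eventually equal $F$. Neither $p_\alpha$ nor $p_t$ charges a hyperplane, so both sides of (3) converge. We may therefore assume general position.

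**A random translation.** Let $\mathcal A\subset\Sigma$ be a $t_0$-net of size $N$. Put
$$t_s=(8d)^st_0,\qquad D_s=\operatorname{conv}\Sigma+B_{t_s}\qquad(1\le s\le r+1).$$
Then $t_{r+1}=\sigma/(8d)$ and $D_s\subset B_1$.

Draw $x$ from the equal mixture of the uniform laws on the $(r+1)N$ balls $B(a,t_s)$, where $a\in\mathcal A$ and $1\le s\le r+1$. Independently, draw $\xi$ uniformly from $B_{\sigma(1-1/d)}$. The law of $x+\xi$ is supported on $\Sigma+B_\sigma$ and has density at most $4/\operatorname{vol}B_\sigma$. By (A2), it is at most $4\beta p_\alpha$.

Hence there is a single $\xi$ such that, on each of these balls, $|F(\cdot+\xi)|>\tau$ on at most a fraction
$$\varepsilon=4(r+1)N\beta\,p_\alpha(|F|>\tau).$$
Replace $F$ by $F(\cdot+\xi)$ and translate the target by $-\xi$, keeping this value of $\varepsilon$. By (A3), the translated target is supported on $\operatorname{conv}\Sigma$. Its marginal densities have the same bound.

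**Descending induction.** We claim that for $s=r,r-1,\dots,0$ there are a polynomial $\Gamma_s$ and a function $F_s\in\mathcal M(w,s,g)$, with the hyperplanes of $F$, such that
$$|F-F_s|\le\Gamma_s\tau\ \text{ on }D_{s+1},\ \text{ outside cylinders of total width at most }\Gamma_s\varepsilon. \tag{10}$$
For $s=r$, take $F_r=F$.

Assume (10) for some $s$. Each ball $B(a,t_{s+1})$ with $a\in\mathcal A$ lies in $D_{s+1}$. By the marginal bound following (5), we have $|F_s|>(1+\Gamma_s)\tau$ on at most a fraction
$$\varepsilon_s=\big(1+(\sqrt d/t_{s+1})^r\,\Gamma_s\big)\varepsilon$$
of that ball.

Let $s\ge1$, and let $X$ be a flat of codimension $s$ meeting $D_s$. A translate of $X$ by a vector of length at most $t_s$ meets $\operatorname{conv}\Sigma$. By (A1), it meets $\Sigma$. So $X$ contains a point $x_0\in B_1$ within distance $2t_s$ of some $a\in\mathcal A$.

Put $t=t_{s+1}-2t_s$. The ball $B(x_0,t)$ lies in $B(a,t_{s+1})$ and fills a fraction $(1-1/(4d))^d\ge1/2$ of it. Proposition 2 thus applies to $F_s$ and $D_s$, with threshold $(1+\Gamma_s)\tau$ and fraction $2\varepsilon_s$. Since $1/t$ is polynomial, it gives (10) for $s-1$.

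**The last polynomial.** The function $F_0$ is a polynomial of degree at most $g$. If $\varepsilon_0\le1/2$, apply Lemma 2 to one ball $B(a,t_1)$. It bounds $|F_0|$ on $B_1$ by a polynomial times $\tau$. If $\varepsilon_0>1/2$, cover all of $B_1$ by one cylinder of width at most $2^r\le2^{r+1}\varepsilon_0$.

In both cases there is a polynomial $\Gamma'$ such that $\{|F|>\Gamma'\tau\}\cap\operatorname{conv}\Sigma$ is covered by cylinders of total width at most $\Gamma'\varepsilon$. By (A3), the target mass of a cylinder is at most $2^r\kappa$ times its width. Substituting the value of $\varepsilon$ gives (3). □

## E Proof of Theorem 3

The indicator of a cube in an $r$-dimensional projection is a product of $r$ differences $\theta_i-\theta_i'$. So it belongs to $\mathcal M(2r,r,0)$.

**(a)** Let $\Pi\Sigma$ be a nonconvex shadow. It is a compact proper subset of $\Pi(\operatorname{conv}\Sigma)$. Hence some interior point $x_*$ of the hull has $\Pi x_*\notin\Pi\Sigma$. Take a small closed cube centered at $\Pi x_*$ and disjoint from $\Pi\Sigma$. For small $\sigma$, the indicator of its preimage vanishes on $\Sigma+B_\sigma$. It equals $1$ on a small ball around $x_*$. Let $p_t$ be uniform on that ball.

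**(b)** Applied to indicators of cubes, the transfer inequality shows that each $r$-dimensional marginal of $p_t$ gives every cube at most $\lambda b$ times its volume. The claim follows.

**(c)** Let both supports lie in $B_R$. Take $x_*\in\operatorname{supp}p_t$ at distance $\rho>0$ from $\operatorname{supp}p_\alpha$. For an integer $m\ge1$, put
$$G(x)=\prod_{i=1}^d\cos^{2m}\Big(\frac{x_i-x_{*,i}}{2R}\Big).$$
Since $e^{-u^2}\le\cos u\le e^{-u^2/2}$ for $|u|\le1$,
$$e^{-m|x-x_*|^2/(2R^2)}\le G(x)\le e^{-m|x-x_*|^2/(4R^2)}\qquad\text{on }B_R. \tag{11}$$
Also, $G$ is a convex combination of at most $(2m+1)^d$ functions $\cos(v\cdot(x-x_*))$ with $|v|\le m\sqrt d/R$. The functions used below can be scaled down so that the truncation at $M$ is inactive.

For sinusoids, take $m$ of order $w^{1/d}$ with $(2m+1)^d\le w$. By (11), the minimum of $G$ on $B(x_*,\rho/2)\cap B_R$ exceeds its maximum on the sources by a factor of at least $e^{m\rho^2/(8R^2)}$. This set has positive target mass, which gives the exponential bound.

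For $\mathcal M(w,1,g)$, take
$$m=\lceil4R^2(g+1)\rho^{-2}\log w\rceil,\qquad n=\lfloor w/(2m+1)^d\rfloor=w^{1-o(1)}.$$
Split the range of each phase on $B_R$ into $n$ equal intervals, and replace the cosine by a Taylor polynomial of degree $g$ on each interval. This gives $F\in\mathcal M(w,1,g)$ with
$$|F-G|\le(2m\sqrt d/n)^{g+1}=w^{-(g+1)+o(1)}\qquad\text{on }B_R .$$
By (11), $|F|\le w^{-(g+1)+o(1)}$ on the sources.

Fix $0<u<1/2$. For large $w$, the function $F$ is at least a constant times $w^{-2(g+1)u^2}$ on $B(x_*,u\rho)\cap B_R$, a set of positive target mass. The transfer factor is therefore at least $w^{q(g+1)(1-2u^2)-o(1)}$. Let $u$ tend to zero. □
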